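# The high-gain limit of the LQR gradient flow and the loss of stability margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Started from a large gain, the gradient flow of the continuous-time linear quadratic regulator (LQR) cost has a long phase in which the cost is usually described as decreasing linearly. This work asks what the gain and the closed-loop poles do during that phase. We treat single-input plants $(A,b)$ of any order and arbitrary stabilizing initial gains of norm $\rho\to\infty$. After gain and time are divided by $\rho$, every limit of the flow is a projected gradient flow of an explicit function on the cone of minimum-phase directions. This yields the cost profile, which is curved in general, and the leading term of the convergence time. It also shows that the gain turns toward the collocated feedback $b^\top$, even when that leads to the edge of instability. The stability margin is lost from every large initial gain exactly when $(A,b,b^\top)$ is not minimum phase. For every plant of order at least four, the solution that starts with all poles at $-h$ passes through a margin $O(h^{-1/3})$. We end by showing that margin loss also occurs with several inputs.

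## I. Introduction

Policy gradient methods tune a feedback law by descending its cost, and the LQR problem is the standard setting for analyzing them. In discrete time its cost satisfies a global Polyak-Łojasiewicz inequality (PŁI) [2]. In continuous time it satisfies a PŁI on each sublevel set [3]–[5], and globally a weaker inequality whose right-hand side saturates [6].

De Oliveira, Cui and Sontag [1] relate this difference to the shape of the solutions. They trace the failure of the global PŁI to *high gain curves*, on which the cost diverges while the poles stay away from the imaginary axis. For a scalar plant they exhibit a "linear-exponential" decay of the cost; see also [7], [8]. To obtain that behavior in higher dimensions, they propose restricting the search to gains with a fixed stability margin. This suggests a question: *does a solution that starts on a high gain curve keep a stability margin, and what path does it follow?*

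The available inequalities do not answer it. They bound the convergence time from above in terms of the initial cost [6], and they bound the margin from below by a multiple of the inverse cost [5]. The closest work on margins is by Liu [9], who proves a square-root law for a fixed initial gain as the covariance of the initial state degenerates. Here the covariance is the identity, the plant is fixed, and the initial margin may be arbitrarily large. To our knowledge, neither the high-gain limit of the flow nor a loss of margin in this setting has been described before.

Section II splits the cost exactly into a fast part and a barrier, and finds the limits of its gradient at high gain. Section III gives the scaling limit (Theorem 1) and a root-locus test for keeping the margin (Theorem 2). Section IV concludes with a comment on multi-input plants. The proofs are collected in the appendix. They borrow the Routh recursion for quadratic integrals [10], the tangent cone to the stable polynomials [11], the ratio of cost to distance as a control function [12], and the energy method for limits of gradient flows [13].

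## II. Theoretical Setup

Gains are row vectors, $|\cdot|$ is the Euclidean norm, and $\|G\|^2=\frac1{2\pi}\int_{\mathbb R}|G(\mathrm i\omega)|^2d\omega$. A polynomial is Hurwitz if all its roots have negative real part. The letters $c,C$ denote positive constants that may change from line to line.

### A. The LQR problem and its gradient flow

Consider $\dot x=Ax+bu$ with $x\in\mathbb R^n$, $n\ge2$, scalar $u$, and $(A,b)$ controllable. Fix $Q\succ0$ and $r>0$. For a stabilizing gain $K$, let $J(K)=\operatorname{trace}P_K$, where
$$(A-bK)^\top P_K+P_K(A-bK)+Q+rK^\top K=0 .$$
The function $J$ is rational, has compact sublevel sets, and has a unique minimizer $K^*$ [5]. We write $k=K-K^*$, $A^*=A-bK^*$ and $f(k)=J(K)-J(K^*)$, and study
$$\dot k=-\nabla f(k).\tag{1}$$
The class-$\mathcal K$ lower bound of [6] implies
$$\inf\{|\nabla f(k)|:f(k)\ge\epsilon\}>0\quad\text{for every }\epsilon>0.\tag{2}$$
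The *stability margin* $\mathfrak m(k)$ is the distance from the spectrum of $A^*-bk$ to the imaginary axis.

### B. The minimum-phase cone and the limit cost

Let $N(s)=\operatorname{adj}(sI-A^*)$ and $p^*(s)=\det(sI-A^*)$. For a row vector $v$, put
$$z_v(s)=vN(s)b=v\operatorname{adj}(sI-A)b .$$
This is the numerator of the transfer function of $(A,b,v)$, and its $s^{n-1}$ coefficient is $vb$. By controllability, $v\mapsto z_v$ is an isomorphism onto the real polynomials of degree less than $n$. The closed-loop polynomial is $p=p^*+z_k$.

**Definition 1.** The *minimum-phase cone* is the open set
$$\mathcal M=\{\kappa:\ \kappa b>0,\ z_\kappa\text{ is Hurwitz}\}.$$
A vector $v$ is *tangent* to its closure at $\kappa\in\overline{\mathcal M}$ if it is a limit of $(\kappa_l-\kappa)/\epsilon_l$ with $\kappa_l\in\overline{\mathcal M}$ and $\epsilon_l\downarrow0$. The *normal cone* $\mathcal N(\kappa)$ consists of the $\nu$ with $\langle\nu,v\rangle\le0$ for all tangent $v$.

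If $\rho\to\infty$ and $k/\rho\to\kappa$ with $\kappa b>0$, then $p/\rho\to z_\kappa$. Hence $n-1$ poles converge to the roots of $z_\kappa$, and the remaining pole is asymptotic to $-\rho\kappa b$. In particular, each ray in $\mathcal M$ is eventually a high gain curve in the sense of [1].

**Definition 2.** For $\kappa b>0$, let $\theta$ be the angle between $\kappa$ and $b^\top$. The *limit cost* is
$$F(\kappa)=\frac{r|\kappa|^2}{2\kappa b}=\frac{\sigma|\kappa|}{\cos\theta},\qquad \sigma=\frac r{2|b|}.\tag{3}$$

Neither $\mathcal M$ nor $F$ depends on $Q$.

### C. The cost and its gradient at high gain

Let $a=kb+a^*$, with $a^*=-\operatorname{trace}A^*$, be the $s^{n-1}$ coefficient of $p$. For $a>0$, let $a\,e(s)$ be the sum of the terms of $p$ of degrees $n-1,n-3,\dots$, and define $q$ by
$$p(s)=a\,q(s)+s\,e(s).\tag{4}$$
Then $q$ is monic of degree $n-1$, and its terms of degrees $n-1,n-3,\dots$ add up to $e$. Thus $(a,q)$ are coordinates for $k$. By Routh's criterion, $p$ is Hurwitz if and only if $q$ is.

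**Lemma 1.** *For every stabilizing $k$,*
$$f(k)=\frac{r|k|^2}{2a}+\Psi(k),\qquad \Psi(k)=\frac r{a^2}\left\|\frac{k(N-eI)}{q}\right\|^2.\tag{5}$$
*Uniformly for $\kappa$ in a compact subset of $\mathcal M$, we have $\Psi(\rho\kappa)=O(1)$ and $\nabla f(\rho\kappa)=\nabla F(\kappa)+O(1/\rho)$ as $\rho\to\infty$.*

The term $\Psi$ is a barrier that keeps the slow poles stable. Since it is nonnegative,
$$f(k)\ge\frac{r|k|^2}{2(|b||k|+a^*)}.\tag{6}$$

The next lemma says that the gradient is very large wherever the cost is much larger than the gain. It will let us treat arbitrary initial gains. Put
$$\phi(k)=\frac{f(k)}{|k|},\qquad\Gamma(k)=\frac{|k||\nabla f(k)|}{f(k)}.$$

**Lemma 2.**

1. *If $f(k_j)\to\infty$ and $\Gamma(k_j)$ is bounded, then $|k_j|\to\infty$, $f(k_j)=O(|k_j|)$ and $\Psi(k_j)=o(|k_j|)$.*
2. *There are $\eta>0$ and $\Lambda_0\ge1$ such that $\Gamma\ge2\phi^\eta$ whenever $f\ge1$ and $\phi\ge\Lambda_0$.*

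When the gradient is bounded, the barrier is therefore negligible in the cost. It can still contribute to the gradient, but only as a normal force. This remains true at the singular points of $\partial\mathcal M$, where imaginary zeros collide.

**Lemma 3.** *Let $\rho_j\to\infty$, $k_j/\rho_j\to\kappa\ne0$ and $\nabla f(k_j)\to g$. Then $\kappa\in\overline{\mathcal M}$, $\kappa b>0$, $f(k_j)/\rho_j\to F(\kappa)$, and*
$$\lim_j\nabla\Psi(k_j)=g-\nabla F(\kappa)\in\mathcal N(\kappa).$$

## III. The gradient flow at high gain

In this section $k_j(\cdot)$ are solutions of (1) with
$$\rho_j=|k_j(0)|\to\infty,\qquad k_j(0)/\rho_j\to\kappa_0 .$$
Every unbounded sequence of stabilizing initial gains has a subsequence of this kind. We assume nothing about the initial costs or margins.

### A. The scaling limit

**Theorem 1.** *Along a subsequence, $\kappa_j(\tau)=k_j(\rho_j\tau)/\rho_j$ converges uniformly on $[0,\infty)$ to a continuous curve $\kappa$ in $\overline{\mathcal M}$ with $\kappa(0)=\kappa_0$. There is $T\in(0,1/\sigma]$ such that $\kappa(\tau)=0$ exactly for $\tau\ge T$, and the following hold.*

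1. *On $(0,T)$, the curve is locally Lipschitz, $\kappa b>0$, and almost everywhere*
$$\dot\kappa=-\nabla F(\kappa)-\nu,\qquad\nu\in\mathcal N(\kappa).\tag{7}$$
2. *For each $\tau\in(0,T)$, $f(k_j(\rho_j\tau))/\rho_j\to F(\kappa(\tau))$. The gradients $\nabla f(k_j(\rho_j\,\cdot))$ converge to $-\dot\kappa$ in $L^2_{\rm loc}(0,T)$. For each fixed $\epsilon>0$, the first time at which $f\le\epsilon$ is $(T+o(1))\rho_j$.*
3. *The angle $\theta(\tau)$ decreases, not necessarily strictly, to a limit $\theta_*$, and*
$$F(\kappa(\tau))\sim\frac{\sigma^2}{\cos^2\theta_*}\,(T-\tau)\quad\text{as }\tau\uparrow T.$$
*The angle $\theta_*$ belongs to a finite set that depends only on $(A,b)$.*

Informally, the gain turns toward $b^\top$ and slides along $\partial\mathcal M$ when that boundary is in the way. The cost becomes linear in time at the end of the phase, with one of finitely many slopes.

When $\nu=0$, equation (7) can be solved explicitly. Let $\theta_0\in(0,\pi/2]$ be the initial angle. The direction of $\kappa$ sweeps the segment $[\kappa_0,b^\top]$, and as $\theta$ falls from $\theta_0$ to $0$,
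$$|\kappa|=\frac{\sin\theta}{\sin\theta_0},\qquad F=\frac{\sigma\tan\theta}{\sin\theta_0},\qquad T-\tau=\frac{\theta+\sin\theta\cos\theta}{2\sigma\sin\theta_0}.\tag{8}$$
For $\theta_0=0$ the solution is $\kappa=(1-\sigma\tau)\kappa_0$. We call these the *free solutions*.

**Corollary 1.** *If $[\kappa_0,b^\top]\subset\mathcal M$, the whole sequence converges to the free solution, and*
$$T=\frac{|b|}{r}\Big(\cos\theta_0+\frac{\theta_0}{\sin\theta_0}\Big),$$
*read as $2|b|/r$ when $\theta_0=0$. If $n\le3$, the whole sequence converges for every $\kappa_0$. The final slope of the cost is then $-r^2/(4|\hat b|^2)$, where $\hat b$ is the projection of $b^\top$ onto $\overline{\mathcal M}$.*

Among the free solutions, only the one with $\theta_0=0$ has the straight profile seen for scalar plants.

### B. Keeping or losing the stability margin

Let $\underline{\mathfrak m}_j=\inf_{t\ge0}\mathfrak m(k_j(t))$. Its behavior is governed by the root locus of $z_{\kappa_0}+\gamma z_{b^\top}$ for $\gamma\in[0,\infty]$.

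**Theorem 2.**

1. *If $[\kappa_0,b^\top]\subset\mathcal M$, then $\liminf_j\underline{\mathfrak m}_j>0$, and the gradient is bounded uniformly along the solutions.*
2. *If $[\kappa_0,b^\top]$ contains a point $v\notin\mathcal M$ with $vb>0$, then $\underline{\mathfrak m}_j\to0$.*
3. *Suppose $[\kappa_0,b^\top]\not\subset\overline{\mathcal M}$, and let $\kappa$ be a limit from Theorem 1. There is a set $S\subset(0,T)$ of positive measure on which $z_{\kappa(\tau)}$ has imaginary roots. Along a further subsequence, for each $\tau\in S$ and all large $j$,*
$$c\,\rho_j^{-1/2}\le\mathfrak m(k_j(\rho_j\tau))\le C\rho_j^{-1/(3\ell-1)}.\tag{9}$$
*Here $\ell$ is the largest multiplicity of those roots, and $c,C$ may depend on $\tau$.*

For $\kappa_0b>0$, parts 1 and 2 give a necessary and sufficient condition. In part 3 the closed loop is nearly unstable for a positive fraction of the learning time. For simple roots the margin has exact order $\rho_j^{-1/2}$. As in [9], the square root comes from balancing a barrier of order $1/\mathfrak m$ against a bounded force.

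**Corollary 2.**

1. *The minimum margin along the solution tends to zero as $|k(0)|\to\infty$, uniformly over stabilizing initial gains, if and only if $z_{b^\top}$ is not Hurwitz. If $z_{b^\top}$ has a root with positive real part, the minimum margin is $O(|k(0)|^{-1/(3n-4)})$.*
2. *Let $n\ge4$, and let $k(0)$ place all poles at $-h$. For every plant and all weights, $\inf_t\mathfrak m(k(t))=O(h^{-1/3})$ as $h\to\infty$.*
3. *Every ray $k(0)=\rho\kappa_0$ with $\kappa_0\in\mathcal M$ keeps a margin bounded away from zero as $\rho\to\infty$ if and only if $n\le3$ and $z_{b^\top}$ is Hurwitz.*

So for $n\ge4$, no initial margin, however large, guarantees a positive lower bound on the margin during learning that is independent of the initial gain.

### C. Analysis of a second-order example

Take
$$A=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad r=1,$$
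with any $Q\succ0$. Then $z_\kappa=\kappa_2s+\kappa_1-\kappa_2$, so $\overline{\mathcal M}=\{\kappa_1\ge\kappa_2\ge0\}$, and $z_{b^\top}=s-1$. Place both initial poles at $-h$. Then $\rho\sim h^2$ and $\kappa_0=(1,0)$.

The limit follows the free arc from $\theta=\pi/2$ to $\theta=\pi/4$, which takes time $\pi/4-1/2$. It meets the boundary at $(1/2,1/2)$ and slides to the origin in one more unit of time, with cost slope $-1/2$. This curve solves (7), and the solution is unique for $n=2$.

The convergence time is therefore asymptotic to $(\pi/4+1/2)h^2$. For about 78% of that time, one closed-loop pole is $o(1)$ away from the origin. On this stretch (9) applies with $\ell=1$, giving a margin of order $1/h$ from an initial margin $h$.

### D. Comments on bounded gradients and high gain curves

Lemmas 8 and 10 of [1], in the version of March 2025, state that the gradient is bounded along high gain curves and on the gains with a fixed margin. Both need a further hypothesis when $n\ge2$. For $p=(s+h)^n$ we have $a=nh$ and $|k|\asymp h^n$, and $bk$ is diagonalizable for large $h$. By (5), $\phi\ge ch^{n-1}$, so Lemma 2 gives $|\nabla f|=\Gamma\phi\to\infty$.

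The main conclusion of [1], that there is no global PŁI, is unaffected: it follows from Lemma 1 along any ray in $\mathcal M$. However, a bounded gradient and a large margin are separate properties. Pole placement has the second without the first, and the sliding phase has the first without the second.

## IV. Conclusions and future works

We identified the high-gain limit of the single-input LQR gradient flow as a projected gradient flow on the minimum-phase cone. The limit describes the cost profile and decides whether the stability margin survives. For $n\ge4$ the cone is not convex, and we have not proved that the limit is unique once it meets the boundary. We also do not know the exact exponent in (9) when $\ell>1$.

### A. A brief comment on multi-input plants

We do not have a full analogue of Theorem 1 for several inputs, but the loss of margin persists. Here $J$ has input matrix $B$ and input weight $R\succ0$, gradients are taken in the Frobenius metric, and $\mathfrak m(K)$ is the margin of $A-BK$.

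**Proposition 1.** *Let $(A,B)$ be controllable, with $B$ of full column rank $m<n$. Suppose $(A,B,B^\top)$ has an invariant zero with positive real part. Then there is a nonempty open set of matrices $\kappa_0$ with the following property. As $\rho\to\infty$, the gain $\rho\kappa_0$ is stabilizing and its margin has a positive limit, while the minimum margin along the gradient flow from $\rho\kappa_0$ tends to zero.*

## References

[1] A. C. B. de Oliveira, L. Cui, and E. D. Sontag, "Remarks on the Polyak-Łojasiewicz inequality and the convergence of gradient systems," arXiv:2503.23641, 2025.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[3] J. Bu, A. Mesbahi, and M. Mesbahi, "Policy gradient-based algorithms for continuous-time linear quadratic control," arXiv:2006.09178, 2020.

[4] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanović, "Convergence and sample complexity of gradient methods for the model-free linear-quadratic regulator problem," *IEEE Trans. Autom. Control*, vol. 67, 2022.

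[5] I. Fatkhullin and B. Polyak, "Optimizing static linear feedback: Gradient method," *SIAM J. Control Optim.*, vol. 59, 2021.

[6] L. Cui, Z.-P. Jiang, and E. D. Sontag, "Small-disturbance input-to-state stability of perturbed gradient flows: Applications to LQR problem," *Systems & Control Letters*, vol. 188, 2024.

[7] E. D. Sontag, "Some remarks on gradient dominance and LQR policy optimization," arXiv:2507.10452, 2025.

[8] E. D. Sontag, "Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins," arXiv:2608.08849, 2026.

[9] K. Liu, "Boundary collisions and weak excitation in LQR policy-gradient flows," arXiv:2610.00297, 2026.

[10] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[11] J. V. Burke and M. L. Overton, "Variational analysis of the abscissa mapping for polynomials," *SIAM J. Control Optim.*, vol. 39, 2001.

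[12] K. Kurdyka, T. Mostowski, and A. Parusiński, "Proof of the gradient conjecture of R. Thom," *Ann. of Math.*, vol. 152, 2000.

[13] E. Sandier and S. Serfaty, "Gamma-convergence of gradient flows with applications to Ginzburg-Landau," *Comm. Pure Appl. Math.*, vol. 57, 2004.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[15] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, 2007.

[16] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

## APPENDIX

### A. Proofs of Results from Section II

Inside integrals over $\omega$, polynomials in $s$ are evaluated at $s=\mathrm i\omega$. We write $\chi$ for the inverse of $v\mapsto z_v$.

#### Proof of Lemma 1

The matrix $P_K-P_{K^*}$ solves the closed-loop Lyapunov equation with constant term $rk^\top k$. Also $k(sI-A^*+bk)^{-1}=kN/p$. By Parseval's identity,
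$$f(k)=\Phi(k,p),\qquad\Phi(k,p):=r\|kN/p\|^2.$$
The recursion of [10, Ch. 5] states that, for Hurwitz $p$, real $x$, and a real polynomial $u$ of degree at most $n-2$,
$$\Big\|\frac{xe+u}{p}\Big\|^2=\frac{x^2}{2a}+\frac1{a^2}\Big\|\frac uq\Big\|^2 .$$
Apply it to each entry of $kN=ke+k(N-eI)$. This proves (5), and shows that the same formula holds for $\Phi$ with $k$ and $p$ independent.

For $k=\rho\kappa$ with $\kappa b>0$, both $k/a$ and $q$ are smooth functions of $(\kappa,1/\rho)$ up to $1/\rho=0$, where $q=z_\kappa/(\kappa b)$. On compact subsets of $\mathcal M$, the function $\Psi$ is therefore smooth in $(\kappa,1/\rho)$, which gives the remaining claims. ∎

We record two estimates. The matrix $N(\mathrm i\omega)$ is invertible for all real $\omega$, and $N(s)/s^{n-1}\to I$ as $|s|\to\infty$. Hence
$$|vN(\mathrm i\omega)|^2\asymp|v|^2(1+\omega^2)^{n-1},\qquad|\partial_k\Phi[v]|\le C|v|f/|k|.\tag{10}$$
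Let $d\mu=\frac r{2\pi}|kN|^2|p|^{-2}d\omega$, a measure of total mass $f$. Differentiating $\Phi(k,p^*+z_k)$ in the direction $v$ gives
$$2\int\operatorname{Re}\frac{z_v}p\,d\mu=\partial_k\Phi[v]-\langle\nabla f,v\rangle\le C|v|\Big(|\nabla f|+\frac f{|k|}\Big).\tag{11}$$

#### Proof of Lemma 2

All the functions involved are semialgebraic. By the curve selection lemma [14], it suffices to prove part 1 along a semialgebraic curve on which $f\to\infty$ and $\Gamma$ is bounded. On such a curve $|k|$ is eventually bounded away from zero, and $a$ is either bounded or tends to infinity.

*Case 1: $a$ is bounded.* Define $v$ by
$$z_v=(1-s^2)p'+nsp-ap .$$
The terms of degrees $n+1$ and $n$ cancel, so $v$ is well defined, and $|v|\le C|k|$. On the imaginary axis,
$$\operatorname{Re}(z_v/p)=(1+\omega^2)\operatorname{Re}(p'/p)-a,\qquad\operatorname{Re}(p'/p)>0.$$
Let $H=(1+\omega^2)^{n-1}/|p|^2$. By (10) and (11),
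$$\int(1+\omega^2)\operatorname{Re}\frac{p'}p\,H\,d\omega\le C\int H\,d\omega.\tag{12}$$
For the roots $\lambda_l$ of $p$, put $\zeta_l=(1+\lambda_l)/(1-\lambda_l)$, so that $|\zeta_l|<1$. Let
$$G(\xi)=\prod_l(1-\zeta_l\xi)^{-1}=\sum_{i\ge0}G_i\xi^i .$$
The substitution $\xi=(1-\mathrm i\omega)/(1+\mathrm i\omega)$ gives
$$H\,d\omega=\frac{4^n}{2p(1)^2}|G|^2|d\xi|,$$
$$(1+\omega^2)\operatorname{Re}\frac{p'}p=\sum_l\frac{1-|\zeta_l|^2}{|1-\zeta_l\xi|^2}=n+2\operatorname{Re}\frac{\xi G'}G .$$
Thus (12) reads $\sum(n+2i)|G_i|^2\le C\sum|G_i|^2$. At least half of $\sum|G_i|^2$ must then come from the indices $i\le C$. Since $|G_i|\le\binom{n+i-1}i$, the sum is bounded, and $f\le C|k|^2/p(1)^2$. The coefficients of $p$ are positive, so $p(1)\ge c|k|$. Hence $f$ is bounded, and this case cannot occur.

*Case 2: $a\to\infty$.* Then $|k|\to\infty$. By (4),
$$k=a\chi(q)+k^0,\qquad k^0=\chi(se-p^*),\tag{13}$$
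and $|k^0|\le C(1+|k|/a)=o(|k|)$. Apply $a\,\partial/\partial a$, at fixed $q$, to formula (5) for $\Phi$. Using (10),
$$\langle\nabla f,k-k^0\rangle=2f+o(f)-\frac{r|k|^2}{2a}-2\Psi=\frac{r|k|^2}{2a}+o(f).$$
Parametrize the curve by $\rho=|k|$. Its Puiseux expansion gives
$$\rho k'=k+o(\rho),\qquad f\sim c\rho^\alpha,\qquad\rho\,\frac{df}{d\rho}=(\alpha+o(1))f$$
for some $\alpha$, and $\alpha\ge1$ by (6). Since $|\nabla f|=O(f/\rho)$, it follows that
$$\alpha f=\frac{r|k|^2}{2a}+o(f)=f-\Psi+o(f).$$
Therefore $\alpha=1$ and $\Psi=o(f)$, which proves part 1.

For part 2, the function $L\mapsto\sup\{\phi:f\ge1,\ \Gamma\le L\}$ is finite by part 1. It is semialgebraic, hence polynomially bounded [14]. So $\phi\le C(1+\Gamma)^M$ on $\{f\ge1\}$ for some $M>0$. Take $\eta<1/M$ and $\Lambda_0$ large. ∎

#### Proof of Lemma 3

We drop the index $j$. By (6), $f\to\infty$ and $\Gamma$ is bounded. Lemma 2 gives $f=O(\rho)$ and $\Psi=o(\rho)$. By (5), $\kappa b>0$ and $f/\rho\to F(\kappa)$. By (4), $q\to\bar q:=z_\kappa/(\kappa b)$, so $\kappa\in\overline{\mathcal M}$. The gradient of the first term in (5) tends to $\nabla F(\kappa)$, so $\nabla\Psi\to\nu:=g-\nabla F(\kappa)$. It remains to show that $\langle\nu,v\rangle\le0$ for each tangent $v$.

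*Step 1: reduction to a variation of $q$.* Write $z_v=\alpha\bar q+(\kappa b)\bar u$ with $\alpha=vb$. Then $\bar u$ is tangent at $\bar q$ to the set of monic polynomials with all roots in the closed left half-plane. By (13), any variation $(\delta a,\delta q)=(\rho\alpha,u)$ with $u\to\bar u$ has $\delta k/\rho\to v$. Hence $\langle\nu,v\rangle=\lim\delta\Psi/\rho$.

We have
$$\Psi=\int\frac W{|q|^2}d\omega,\qquad W=\frac r{2\pi}\Big|\frac ka(N-eI)\Big|^2.$$
The weight $W$ is an even polynomial in $\omega$ with convergent coefficients, and $|W|+|\delta W|\le C(1+\omega^2)^{n-2}$. At an imaginary root of $\bar q$, its even and odd parts both vanish, so the limit of $e$ vanishes there. By (10), $W\ge c$ near each such root. It follows that
$$\mathcal I:=1+\int\frac{(1+\omega^2)^{n-2}}{|q|^2}d\omega\le C(1+\Psi)=o(\rho),$$
and
$$\delta\Psi=D(u)+O(\mathcal I),\qquad D(u):=-2\int\operatorname{Re}\Big(\frac uq\Big)\frac W{|q|^2}d\omega.\tag{14}$$
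It suffices to find $u\to\bar u$ with $D(u)\le C\mathcal I$. Complex coefficients are allowed in $u$, because by symmetry in $\omega$ their imaginary parts do not affect $D$.

*Step 2: the tangent directions.* Let $\mathrm i\omega_l$, $l\ge1$, be the distinct imaginary roots of $\bar q$. Monic complex polynomials near $\bar q$ factor as $q_0\prod_{l\ge1}q_l$, where the roots of $q_l$ are near $\mathrm i\omega_l$ and those of $q_0$ are near the stable roots. The factors are pairwise coprime, so they form local analytic coordinates. By linearity of $D$, we may vary one factor at a time. A bounded variation of $q_0$ has $|u/q|\le C$, and so contributes $O(\mathcal I)$.

Fix $l\ge1$. Let $\ell$ be the multiplicity of $\mathrm i\omega_l$, and put $y=s-\mathrm i\omega_l$. A tangent direction $u_1y^{\ell-1}+\dots+u_\ell$ for this factor satisfies
$$\operatorname{Re}u_1\ge0,\qquad u_2\in[0,\infty),\qquad u_3=\dots=u_\ell=0 .$$
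This is due to [11], and we recall the argument. Suppose that $y^\ell+\epsilon(u_1y^{\ell-1}+\dots+u_\ell)+o(\epsilon)$ has roots $y_i=-\delta_i+\mathrm ix_i$ with $\delta_i\ge0$. Then $\sum\delta_i=\epsilon\operatorname{Re}u_1+o(\epsilon)$, so $\operatorname{Re}u_1\ge0$ and $\delta_i=O(\epsilon)$. Next, $\sum y_i^2=-2\epsilon u_2+o(\epsilon)$. The real part of this relation gives $\operatorname{Re}u_2\ge0$ and $y_i=O(\sqrt\epsilon)$. Its imaginary part then gives $\operatorname{Im}u_2=0$. The remaining coefficients are $O(\epsilon^{3/2})$.

So we only need to treat the directions $y^{\ell-1}$, $\pm\mathrm iy^{\ell-1}$ and, if $\ell\ge2$, $y^{\ell-2}$.

*Step 3: the signs.* Fix a small interval $E$ centered at $\omega_l$. Outside $E$ we have $|u/q|\le C$, which contributes $O(\mathcal I)$. On $E$ we must bound the variation of
$$\int_E\frac w{|q_l|^2}d\omega,\qquad w=\frac W{|q/q_l|^2},$$
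with $w$ held fixed. The function $w$ is positive on $E$. It is rational in $\omega$, and is analytic and uniformly bounded on a neighborhood of the closed disc with diameter $E$.

- The direction $q_l'/\ell$ tends to $y^{\ell-1}$. Its variation is negative, because $\operatorname{Re}(q_l'/q_l)>0$.
- The directions $\pm\mathrm iq_l'/\ell$ tend to $\pm\mathrm iy^{\ell-1}$. Their variations are $\pm\ell^{-1}\int_Ew\,\partial_\omega|q_l|^{-2}d\omega$, which is $O(\mathcal I)$ after integration by parts.

For the last direction, write
$$q_l(\mathrm i\omega)=\mathrm i^\ell\big(U(\omega)-\mathrm i\beta V(\omega)\big).$$
Here $U,V$ are real and monic, of degrees $\ell$ and $\ell-1$, and $\beta>0$ is the sum of the distances from the roots of $q_l$ to the imaginary axis. By the Hermite–Biehler theorem, $U$ and $V$ have simple, real, strictly interlacing roots. Since $U\to(\omega-\omega_l)^\ell$, also $V\to(\omega-\omega_l)^{\ell-1}$.

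On the real axis, $\operatorname{Im}\frac1{V(U-\mathrm i\beta V)}=\beta/|q_l|^2$, and $U-\mathrm i\beta V$ has no roots in the closed lower half-plane. Deform $E$ to the lower semicircle $\mathcal A$ with the same endpoints. Collecting the half-residues at the roots of $V$ gives
$$\beta\int_E\frac w{|q_l|^2}d\omega=-\pi\sum_{V(x)=0}\frac{w(x)}{V'(x)U(x)}+\operatorname{Im}\int_{\mathcal A}\frac{w\,d\omega}{V(U-\mathrm i\beta V)} .$$
Now vary $U$ in the direction $-V'$. The corresponding variation of $q_l$ tends to $(\ell-1)y^{\ell-2}$. The right-hand side has derivative
$$-\pi\sum_{V(x)=0}\frac{w(x)}{U(x)^2}+O(1)\le C .$$
Finally, $q_l$ has a root within distance $\beta$ of the imaginary axis, so $\mathcal I\ge c\int_E|q_l|^{-2}d\omega\ge c/\beta$. The variation is therefore at most $C\mathcal I$. ∎

The map $(\alpha,u)\mapsto\delta k/\rho$ in Step 1 converges to an isomorphism. So (14) also gives, for a fixed large $\Omega$,
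$$|\nabla\Psi|\le\frac C\rho\Big(1+\int_{-\Omega}^\Omega|q|^{-3}d\omega\Big).\tag{15}$$

### B. Proofs of Results from Section III

#### Proof of Theorem 1

*Step 1: the initial layer.* Fix $\Lambda\ge\Lambda_0$, and let $t_\Lambda$ be the first time at which $\phi\le\Lambda$. Before that time, and as long as $f\ge1$, Lemma 2 gives
$$\frac d{dt}\log\phi\le-(\Gamma-1)\frac{|\dot k|}{|k|}\le-\phi^\eta\frac{|\dot k|}{|k|}.$$
Hence $\int|\dot k|/|k|\,dt\le\Lambda^{-\eta}/\eta$. In particular $|k|\asymp\rho_j$, so $f\ge1$ persists until $t_\Lambda$ when $j$ is large. The path up to $t_\Lambda$ has length at most $C\Lambda^{-\eta}\rho_j$, and its speed is $\Gamma\phi\ge\Lambda$. Thus
$$t_\Lambda\le C\rho_j/\Lambda,\qquad f(k_j(t_\Lambda))\le C\Lambda\rho_j,$$
with $C$ independent of $\Lambda$ and $j$.

*Step 2: compactness.* Put $f_j(\tau)=f(k_j(\rho_j\tau))/\rho_j$ and $g_j=-\dot\kappa_j=\nabla f(k_j(\rho_j\tau))$. Then $\dot f_j=-|g_j|^2$. By Step 1 and the Cauchy–Schwarz inequality, for every $\Lambda\ge\Lambda_0$,
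$$|\kappa_j(\tau)-\kappa_j(\tau')|\le C\Lambda^{-\eta}+C(\Lambda|\tau-\tau'|)^{1/2}.$$
So the $\kappa_j$ are equicontinuous on $[0,\infty)$. Step 1 also shows that $f_j(\tau)$ is bounded for each $\tau>0$. By the theorems of Arzelà–Ascoli and Helly, along a subsequence:

- $\kappa_j\to\kappa$ locally uniformly on $[0,\infty)$;
- $f_j\to\bar f$ pointwise on $(0,\infty)$, with $\bar f$ nonincreasing;
- $g_j\to-\dot\kappa$ weakly in $L^2_{\rm loc}(0,\infty)$.

Let $T\in(0,\infty]$ be the first zero of $\kappa$. On $(0,T)$, (5) gives $\kappa b>0$, and then $\kappa\in\overline{\mathcal M}$ by convergence of the poles. By Fatou's lemma, $\liminf_j|g_j(\tau)|<\infty$ for almost every $\tau$. Lemma 3 then gives $\bar f=F(\kappa)$ almost everywhere on $(0,T)$. Since $\bar f$ is monotone and $F(\kappa)$ is continuous, equality holds everywhere on $(0,T)$.

*Step 3: the limit equation.* Work on a compact subinterval of $(0,T)$. For $L\ge1$, let
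$$\nu_j^L=(g_j-\nabla F(\kappa))\,\mathbf 1_{\{|g_j|\le L\}} .$$
By Lemma 3, the distance from $\nu_j^L(\tau)$ to the closed convex cone $\mathcal N(\kappa(\tau))$ tends to zero for each $\tau$. By Mazur's lemma, any weak limit point $\nu^L$ lies in this cone almost everywhere. The $L^2$ bound on $g_j$ shows that $\nu^L$ is within $C/L$ of $-\dot\kappa-\nabla F(\kappa)$ in $L^1$. Letting $L\to\infty$ proves (7).

At almost every time, $\pm\dot\kappa$ and $\pm\kappa$ are tangent, so $\nu$ is orthogonal to both $\dot\kappa$ and $\kappa$. Write $\bar\phi(\kappa)=F(\kappa)/|\kappa|=\sigma/\cos\theta$ and $\hat\kappa=\kappa/|\kappa|$. Since $\langle\nabla F(\kappa),\kappa\rangle=F(\kappa)$, we obtain $|\dot\kappa|\le|\nabla F(\kappa)|$ and
$$\frac{dF}{d\tau}=-|\dot\kappa|^2,\qquad\frac{d|\kappa|}{d\tau}=-\bar\phi,\qquad\frac{d\bar\phi}{d\tau}=-\frac{|\dot\kappa+\bar\phi\hat\kappa|^2}{|\kappa|}.\tag{16}$$
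Thus $\kappa$ is locally Lipschitz. The first identity and $f_j\to F(\kappa)$ give $\int|g_j|^2\to\int|\dot\kappa|^2$, so the weak convergence of $g_j$ is strong. The second identity gives $T\le1/\sigma$. The third shows that $\theta$ is nonincreasing.

*Step 4: the end of the phase.* Let $\phi_*=\sigma/\cos\theta_*$ be the limit of $\bar\phi$ at $T$. By (16),
$$|\kappa|\sim\phi_*(T-\tau),\qquad F(\kappa)\sim\phi_*^2(T-\tau).$$
Hence $f_j(T)\to0$. By (6), $\kappa_j\to0$ uniformly on $[T,\infty)$. By (2), the level $f\le\epsilon$ is reached within $o(\rho_j)$ time units after $\rho_jT$. For fixed $\tau<T$ and large $j$, it is not reached by time $\rho_j\tau$.

Since $\int^Td\tau/|\kappa|=\infty$, the third identity in (16) provides times tending to $T$ at which (7) holds and $\dot\kappa+\bar\phi\hat\kappa\to0$. We have $\nabla\bar\phi(\hat\kappa)=\nabla F(\hat\kappa)-\bar\phi\hat\kappa$ and $\mathcal N(\kappa)=\mathcal N(\hat\kappa)$. So along these times,
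$$\operatorname{dist}\big(-\nabla\bar\phi(\hat\kappa),\mathcal N(\hat\kappa)\big)\to0.\tag{17}$$
Consider the function equal to $1/\cos\theta$ on $\overline{\mathcal M}\cap\{\kappa b>0,\ \frac12\le|\kappa|\le2\}$ and to $+\infty$ elsewhere. It is lower semicontinuous and semialgebraic, and it depends only on $(A,b)$. By (17), $1/\cos\theta_*$ is one of its Clarke critical values. Such a function has finitely many Clarke critical values [15]. ∎

#### Proof of Corollary 1

When $\nu=0$, the motion stays in a plane containing $b^\top$, and (3) gives
$$\frac{d|\kappa|}{d\tau}=-\frac\sigma{\cos\theta},\qquad|\kappa|\,\dot\theta=-\frac{\sigma\sin\theta}{\cos^2\theta}.$$
The ratio $\sin\theta/|\kappa|$ is constant, and integration gives (8). If $[\kappa_0,b^\top]\subset\mathcal M$, the free solution stays in the open set $\mathcal M$ before time $T$. There (7) is a smooth differential equation, so the limit is unique.

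If $n\le3$, then $\overline{\mathcal M}$ is the convex cone on which $z_\kappa$ has nonnegative coefficients. Also, $F$ is convex on $\{\kappa b>0\}$. The distance between two solutions of (7) is therefore nonincreasing, which gives uniqueness. A limit point $\hat\kappa$ of the directions in (17) satisfies $b^\top-(\hat\kappa b)\hat\kappa\in\mathcal N(\hat\kappa)$. This says that $(\hat\kappa b)\hat\kappa=\hat b$, so $\phi_*=r/(2|\hat b|)$. ∎

#### Proof of Theorem 2

*Part 1.* Choose $\theta_1>0$ so that the circular cone $\{\kappa\ne0:\theta\le\theta_1\}$ lies in $\mathcal M$. By Corollary 1, $\theta(\tau_1)<\theta_1$ for some $\tau_1<T$. For large $j$, the curves $\kappa_j$ stay in a compact subset of $\mathcal M$ on $[0,\tau_1]$, and they are inside the circular cone at time $\tau_1$.

On the boundary of that cone, Lemma 1 gives
$$|k|\,\dot\theta=-\frac{\sigma\sin\theta_1}{\cos^2\theta_1}+O(1/|k|).$$
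So the solution cannot leave the cone before $|k|$ falls to a fixed large value. From then on it stays in a fixed compact sublevel set of $f$. In all three stages the margin is bounded below and the gradient is bounded above, by convergence of the poles, Lemma 1, and compactness.

*Part 2.* Suppose $\underline{\mathfrak m}_j\ge\delta>0$ along a subsequence, and take a limit $\kappa$. For $\tau\in(0,T)$, the roots of $z_{\kappa(\tau)}$ have real part at most $-\delta$. So $\nu=0$, and $\kappa$ is the free solution. By continuity of roots, every $v\in[\kappa_0,b^\top]$ with $vb>0$ lies in $\mathcal M$, a contradiction.

*Part 3.* If $\nu=0$ almost everywhere, then $\kappa$ is the free solution and $[\kappa_0,b^\top]\subset\overline{\mathcal M}$. So $\nu\ne0$ on a set $S$ of positive measure, and $\kappa\in\partial\mathcal M$ on $S$. Pass to a subsequence and remove a null set, so that $g_j\to-\dot\kappa$ on $S$. Fix $\tau\in S$ and drop the index $j$. By Lemma 3, $\nabla\Psi\to\nu\ne0$.

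On the imaginary axis $|e|\le|q|$, so (4) gives $|p|\le(a+|\omega|)|q|$. For $|\omega|\le\Omega$ it follows that $|q|\ge c\prod_l|\mathrm i\omega-\lambda_l|$, where the product runs over the $n-1$ bounded poles. At most $\ell$ of these poles approach any one point of the axis. By (15) and Hölder's inequality,
$$c\rho\le1+\int_{-\Omega}^\Omega|q|^{-3}d\omega\le C\,\mathfrak m^{1-3\ell}.$$
This is the upper bound in (9).

For the lower bound, take $z_v=p'$ in (11). The right-hand side is $O(\rho)$, and the integrand is positive. Let $-\mathfrak m+\mathrm ix$ be a rightmost pole. For $|\omega-x|\le\mathfrak m$,
$$\operatorname{Re}(p'/p)\ge\frac1{2\mathfrak m},\qquad|p|\le C\rho\,\mathfrak m .$$
By (10), the density of $\mu$ there is at least $c\,\mathfrak m^{-2}$. The left-hand side of (11) is thus at least $c\,\mathfrak m^{-2}$, and $\mathfrak m\ge c\rho^{-1/2}$. ∎

#### Proof of Corollary 2

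*Part 1.* If $z_{b^\top}$ is not Hurwitz, Theorem 2(2) applies with $v=b^\top$ to every sequence. If it is Hurwitz, apply Theorem 2(1) with $\kappa_0=b^\top/|b|$. Now suppose $z_{b^\top}$ has a root with positive real part, so that $b^\top\notin\overline{\mathcal M}$. If the stated rate failed, some sequence would have $\rho_j^{1/(3n-4)}\underline{\mathfrak m}_j\to\infty$. A subsequence would then contradict (9), since $\ell\le n-1$.

*Part 2.* Here $\rho\asymp h^n$, and $z_{\kappa_0}$ is a positive constant $z_0$. As $\gamma\downarrow0$, the roots of $z_0+\gamma z_{b^\top}$, multiplied by $\gamma^{1/(n-1)}$, converge to the roots of $z_0+|b|^2s^{n-1}$. One of these has argument $\pi/(n-1)<\pi/2$. So $[\kappa_0,b^\top]\not\subset\overline{\mathcal M}$. As in part 1, the minimum margin is $O(h^{-n/(3n-4)})$, which is $O(h^{-1/3})$.

*Part 3.* If $n\le3$ and $b^\top\in\mathcal M$, then $\mathcal M$ is convex and Theorem 2(1) applies. If $b^\top\notin\mathcal M$, use part 1. If $n\ge4$, the direction $\kappa_0$ of part 2 lies in $\overline{\mathcal M}$, and the condition $[\kappa_0,b^\top]\not\subset\overline{\mathcal M}$ is open. It therefore holds for some direction in $\mathcal M$, and Theorem 2(3) applies. ∎

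### C. Proof of the Result from Section IV

#### Proof of Proposition 1

After an orthogonal change of state, $B=\begin{bmatrix}B_1\\0\end{bmatrix}$ with $B_1$ invertible. Partition $A$ accordingly. The zeros of $(A,B,B^\top)$ are the eigenvalues of $A_{22}$, and $(A_{22},A_{21})$ is controllable. Hence
$$\mathcal S=\{L:A_{22}-A_{21}L\text{ is Hurwitz}\}$$
is nonempty and open, and $0\notin\overline{\mathcal S}$. Let $\mathcal O$ be the open set of matrices $\kappa=\kappa_1[I,\ L]$ with $-\kappa B$ Hurwitz and $L\in\mathcal S$.

Let $\epsilon=1/\rho$. Near a point of $\mathcal O$, a similarity analytic in $(\kappa,\epsilon)$ brings $A-B\kappa/\epsilon$ to the form $\operatorname{diag}(A_f/\epsilon,A_s)$ [16, Ch. 2]. The blocks $A_f$ and $A_s$ are analytic, and at $\epsilon=0$ they are similar to $-\kappa B$ and $A_{22}-A_{21}L$. On the slow subspace, $\kappa/\epsilon$ is analytic. In these coordinates the closed-loop Gramian is analytic, and its fast and mixed blocks are $O(\epsilon)$. Thus $\epsilon J(\kappa/\epsilon)$ extends analytically to $\epsilon=0$, with value
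$$F(\kappa)=\operatorname{trace}(\kappa^\top\Pi\kappa),\qquad\Pi\kappa B+(\kappa B)^\top\Pi=R .$$
It follows that the rescaled solutions converge to the solution of $\dot\kappa=-\nabla F(\kappa)$ as long as that solution stays in $\mathcal O$. Their margins converge to the margin of $A_{22}-A_{21}L$.

The function $F$ is smooth wherever $-\kappa B$ is Hurwitz, and
$$\nabla F=2\Pi(\kappa-ZB^\top),\qquad\kappa BZ+Z(\kappa B)^\top=\kappa\kappa^\top.$$
At $\kappa_1=B_1^{-1}$ we have $\Pi=R/2$ and $Z=\kappa\kappa^\top/2$, which gives
$$\dot L=-\tfrac12B_1RB_1^{-1}(I+LL^\top)L .$$
Let $\mathcal V(L)=\operatorname{trace}(L^\top B_1^{-\top}R^{-1}B_1^{-1}L)$. At such a point, and for $L\ne0$,
$$\dot{\mathcal V}=-\operatorname{trace}\Big(B_1^{-\top}B_1^{-1}\big(LL^\top+(LL^\top)^2\big)\Big)<0 .$$
Let $L_0\ne0$ minimize $\mathcal V$ over $\overline{\mathcal S}$. By continuity, every solution starting in a small neighborhood $\mathcal U$ of $B_1^{-1}[I,\ L_0]$ reaches $\mathcal V<\mathcal V(L_0)$ in a short time, with $-\kappa B$ still Hurwitz. The set $\mathcal U\cap\mathcal O$ is nonempty and open. From each of its points, $L$ must reach $\partial\mathcal S$, and the margin of $A_{22}-A_{21}L$ tends to zero as it does so. Hence the minimum margin along the original solution tends to zero as $\rho\to\infty$. ∎
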